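# The Optimal Size of an Ensemble of Randomly Projected Precision Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A singular covariance estimate becomes invertible after compression by a random projection. Averaging the compressed inverses over $M$ projections gives a precision matrix estimator that underlies ensemble methods for classification, regression and testing. The limit $M\to\infty$ is well understood, but the number of projections needed to approach it has not been determined. The known guarantee is that $M$ linear in the data dimension $p$ suffices. We give upper and lower bounds on the spectral error of the finite ensemble that agree up to absolute constants. Relative accuracy $\epsilon$ takes $\Theta(p/(\nu\epsilon^2))$ projections, where $\nu$ is an explicit function of the spectrum that is typically of the order of the projection dimension $d$. This holds for $d\le p/3$ and every covariance matrix with $\nu\gtrsim\ln p$, and a logarithmic condition cannot be dropped. For matrices of low rank, the asymptotic constant is $4$. Finally, for $\epsilon^2\ge d/p$, no data-independent choice of projections improves on the worst-case order $p/(d\epsilon^2)$, however its members are weighted.

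## I. Introduction

Discriminant analysis, least squares and Hotelling's test all require the inverse of a covariance estimate. In applications such as genomics and spectroscopy, features outnumber samples and this inverse does not exist. Marzetta, Tucci and Simon [1] proposed to project the data from $p$ to $d$ dimensions at random, invert there, map the result back, and average over projections. Each member of the ensemble solves a small problem, and the members can work in parallel. The same average appears in ensembles of linear discriminants [2], two-sample tests [3] and compressed least squares [4]. With a ridge term inside each member, it appears in parallel Newton methods [5].

Most of the theory concerns infinitely many projections. The authors of [1] show that the infinite ensemble keeps the eigenvectors of the covariance estimate. The authors of [6] show that, when the dimensions grow proportionally, it acts as a ridge inverse with $d$ degrees of freedom. Reference [7] extends this equivalence, and [8], [9] give non-asymptotic forms of it under stable rank assumptions.

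An implementation uses finitely many projections, so one must know how many are enough. Kabán posed this question in [10], measuring the expected spectral distance between the finite and infinite ensembles. References [10], [11] show that, for a fixed tolerance and under conditions on the covariance and on $d$, an ensemble size linear in $p$ is sufficient. To our knowledge, the only general lower bound is $M\ge p/d$, below which the average is singular. This leaves a gap of a factor $d$, and the dependence on the tolerance and the spectrum is also undetermined.

Other work on finite ensembles concerns a single risk. Examples are the $O(1/M)$ bound for voting in [12] and the proportional asymptotics of [13], [14]. These results do not control all directions at once, which is needed when the ensemble is reused as a metric or a preconditioner. General matrix concentration inequalities [15], [16] do control all directions. With a large inner ridge term they give $M$ of order $(p/d)\ln p$ at fixed tolerance. Without that term, they also require estimates of the heavy tails of the compressed inverse.

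This paper determines the ensemble size. We normalize the ensemble by the ridge inverse that it approximates, and show that each member then fluctuates like a sample covariance matrix built from $\nu$ observations. The main step is a recursion for the negative moments of the compressed matrix, with constants that do not depend on the spectrum. It rests on Gaussian integration by parts, a standard tool in random matrix theory [17]. Our contributions are:

- A formula, up to absolute constants, for the expected spectral error at every ensemble size. It gives $M=\Theta(p/(\nu\epsilon^2))$, with no logarithmic factor and no condition number.
- The exact leading constant when the covariance estimate has low rank.
- A proof that the required size can be as large as order $p^3$ when $d$ is too close to the rank.
- A matching worst-case lower bound for arbitrary data-independent projections and arbitrary weights.

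Section II defines the ensemble, and Section III states the results. Section IV applies them to the choice of $M$ and $d$. Section V concludes, and the appendices contain the proofs.

For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite (PSD) order. For a random variable, $|\xi|_q=(\mathbb E|\xi|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $o_P$ refers to convergence in probability.

## II. The Randomly Projected Precision Ensemble

Let $\Sigma$ be a fixed $p\times p$ PSD matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, and put $\lambda_j=0$ for $j>p$. It may be a sample covariance matrix or a Hessian. All probabilities are over the projections, so nothing is assumed about the distribution of the data.

Fix $\gamma\ge0$, and suppose that $\gamma>0$ or $d<\operatorname{rank}\Sigma$. Let $R_1,\dots,R_M$ be independent $d\times p$ matrices with i.i.d. $\mathcal N(0,1)$ entries. Define

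$$K_m=R_m\Sigma R_m^T+\gamma I,\qquad A_m=R_m^TK_m^{-1}R_m,\qquad \hat A_M=\frac1M\sum_{m=1}^MA_m .$$

We drop the index $m$ for a generic member. The case $\gamma=0$ is the real-valued form of the estimator in [1]. For example, the classifier of [2] has weight vector $\hat A_M(\hat\mu_1-\hat\mu_0)$, where $\hat\mu_0,\hat\mu_1$ are the sample class means.

## III. Performance Analysis of the Finite Ensemble

### A. The Infinite Ensemble and the Error

The infinite ensemble is $\bar A=\mathbb EA$. Let $\kappa>0$ be the unique solution of

$$d=\frac\gamma\kappa+\sum_j\frac{\lambda_j}{\lambda_j+\kappa}.\tag{1}$$

Put $a_j=\lambda_j/(\lambda_j+\kappa)$, and define

$$\nu=d-\sum_ja_j^2,\qquad \omega=\min\Big\{p,\ \nu\max\Big(1,\frac{\kappa}{\lambda_{d+1}}\Big)\Big\},\qquad x=\frac p{\nu M}.$$

Then $\nu\le d$, and $\nu\le\omega$ whenever $d\le p$. The quantity $\nu$ also governs the asymptotic variance in [7], [14]. The quantity $\omega$ will control the tails. If $\gamma=0$ and $\Sigma$ is a projector of rank $r$, then $\nu=d(r-d)/r$ and $(r-d)/2\le\omega\le r-d$.

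We use two conditions:

(a) $\nu\ge\nu_0$, where $\nu_0$ is a sufficiently large absolute constant;

(b) $d\le p/3$.

We need the ridge equivalence of [6]–[9] in the following form.

**Lemma 1** *Under (a), $\bar A$ is finite and*

$$(1-C/\nu)(\Sigma+\kappa I)^{-1}\preceq\bar A\preceq(1+C/\nu)(\Sigma+\kappa I)^{-1}.$$

**Proof:** See Appendix A-C.

We measure the error of the finite ensemble in two ways:

$$e_M=\frac{\|\hat A_M-\bar A\|}{\|\bar A\|},\qquad \varepsilon_M=\sup_{u\ne0}\frac{|u^T(\hat A_M-\bar A)u|}{u^T\bar Au}.$$

The first is the spectral distance considered in [10], normalized. The second is the largest relative error of a squared Mahalanobis distance. Since $e_M\le\varepsilon_M$, we prove lower bounds for $e_M$ and upper bounds for $\varepsilon_M$.

### B. Main Results

#### 1) Order of the error

**Theorem 1** *(Error at every ensemble size) Let $L_M=\kappa\,\mathbb E\max_{m\le M}\|A_m\|$. Under (a) and (b), for every $M\ge1$,*

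$$c\Big(\sqrt x+\frac{L_M}M\Big)\le\mathbb Ee_M\le\mathbb E\varepsilon_M\le C\Big(\sqrt x+\frac{L_M}M\Big),\tag{2}$$

*and*

$$c\,x\le \frac{L_M}{M}\le C\,M^{C/\omega}x.\tag{3}$$

*If $\gamma\ge\kappa d/2$, then $\omega$ may be replaced by $p$ in (3).*

**Proof:** See Appendix B.

The general inequalities of [16] also involve a variance term and a largest summand, but their upper and lower bounds differ by logarithmic factors. No such factor appears in (2).

**Corollary 1** *Assume (a) and (b), and that $\omega\ge\ln p$ or $\gamma\ge\kappa d/2$. For $0<\epsilon\le1$, the least $M$ with $\mathbb E\varepsilon_M\le\epsilon$ satisfies*

$$c\,\frac p{\nu\epsilon^2}\le M\le C\,\frac p{\nu\epsilon^2}.$$

*The same holds for $\mathbb Ee_M$.*

**Proof:** The lower bound follows from (2). If $x\le1$, then $M\le p/x$, so $M^{C/\omega}\le e^Cx^{-1/4}$ when $\omega\ge\ln p$ and $\nu_0$ is large. The same estimate holds with $p$ in place of $\omega$. Hence $\mathbb E\varepsilon_M\le C\sqrt x$. ∎

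This saves a factor $\nu$ over an ensemble size linear in $p$. The lower bound is not caused by one unfavorable direction. Its proof shows that $\mathbb E\|\hat A_M-\bar A\|_F/\sqrt p\ge c\sqrt x\,\|\bar A\|$. The same error therefore occurs, in root mean square, in the discriminant weight vector for a uniformly oriented mean difference.

#### 2) The leading constant

A covariance matrix estimated from few samples has low rank. In this case the constant can be identified.

**Theorem 2** *(Low rank) Consider a sequence of problems with $p\to\infty$, and put $r=\max\{3d,\operatorname{rank}\Sigma\}$. Suppose that $r\ln p/p\to0$, $\nu\ge\ln p$ and $x\to0$. Then*

$$\frac{e_M}{\sqrt x}\to2\quad\text{and}\quad\frac{\varepsilon_M}{\sqrt x}\to2\qquad\text{in probability.}$$

**Proof:** See Appendix C.

In this regime, a small tolerance $\epsilon$ is reached at the threshold $M=(4+o(1))\,p/(\nu\epsilon^2)$.

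#### 3) Limits to improvement

The next result shows that the logarithmic condition in Corollary 1 is needed.

**Theorem 3** *(Projection dimension near the rank) Let $\gamma=0$, and let $\Sigma$ be an orthogonal projector of rank $r=d+j$. Suppose that $2\le j\le d$ and $p\ge\max\{2r,16j\}$. If $\mathbb Ee_M\le\epsilon$, then*

$$M\ge\Big(\frac p{32j\epsilon}\Big)^{\frac{j+1}{j-1}}.$$

**Proof:** See Appendix D-A.

Here $\nu$ and $\omega$ both lie in $[j/2,j]$. If $j=o(\ln p)$ and $\epsilon$ is fixed, the required size exceeds $p/\nu$ by an unbounded factor. At $d=r-2$, the infinite ensemble exists, but approximating it takes at least order $(p/\epsilon)^3$ members.

One might hope to save projections by making them orthogonal or deterministic, or by fitting the weights of the members. The following bound covers all these possibilities.

**Theorem 4** *(Arbitrary ensembles) Let $1\le k\le2p/3$, $\beta\in[1/2,1]$ and $0<\epsilon\le1/8$. Let $\Pi$ be a uniformly random orthogonal projector of rank $k$. Let $R_1,\dots,R_M$ be $d\times p$ matrices with any joint distribution, independent of $\Pi$. Suppose that, with probability at least $1/2$, there exist a scalar $w_0$ and symmetric matrices $W_m$ such that*

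$$\Big\|w_0I+\sum_mR_m^TW_mR_m-(I-\beta\Pi)\Big\|\le\epsilon .$$

*Then*

$$M\ge\frac{p^2}{32d^2}\cdot\frac k{k+12\epsilon^2p}.$$

**Proof:** See Appendix D-B.

The weights may depend on $\Pi$ and on all the projections. For $\Sigma=\Pi$, $k=2d\ge4$ and $\gamma=0$, the matrix $\bar A/\|\bar A\|$ has the form $I-\beta\Pi$ by (16) below, and $\nu=d/2$. For $\epsilon^2\ge d/p$, Theorem 4 then gives $M\ge cp/(d\epsilon^2)$. This is the order attained in Corollary 1 by plain averaging.

## IV. Tuning the Ensemble Size

The quantities $\kappa$, $\nu$ and $\omega$ depend only on $d$, $\gamma$ and the spectrum of $\Sigma$. They can be computed before any projection is drawn. For estimates, it is convenient to use

$$\nu':=\sum_{j\le d}(1-a_j)=\frac\gamma\kappa+\sum_{j>d}a_j,\qquad \frac{\nu'}2\le\nu\le2\nu'.\tag{4}$$

The equality is (1). For the inequalities, write $\nu=\gamma/\kappa+\sum_ja_j(1-a_j)$ and split the sum at $d$. The upper bound is then immediate. For the lower bound, keep $\gamma/\kappa$ and the terms $j>d$ if $a_{d+1}\le1/2$, and keep the terms $j\le d$ otherwise.

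### A. Ensembles Without a Ridge Term

Let $\gamma=0$. Suppose that $\Sigma$ has rank $r$ and $\lambda_1/\lambda_r\le\chi$. Then

$$\frac{d(r-d)}{r\sqrt\chi}\le\nu\le\frac{d(r-d)}r,\qquad\omega\ge\frac{r-d}{4\chi}.$$

The upper bound on $\nu$ follows from $\sum a_j^2\ge d^2/r$. For the lower bound,

$$r\nu\ge\sum_{i,j\le r}\sqrt{a_i(1-a_i)a_j(1-a_j)}\ge\chi^{-1/2}\sum_{i,j\le r}a_i(1-a_j)=\chi^{-1/2}d(r-d).$$

The bound on $\omega$ follows from $\max(1,\kappa/\lambda_{d+1})\ge1/(2a_{d+1})$ and $\nu'\ge(r-d)a_{d+1}/\chi$.

For bounded $\chi$ and $r-d\ge4\chi\ln p$, Corollary 1 therefore gives, under (a) and (b),

$$M=\Theta\Big(\frac p{\epsilon^2}\Big(\frac1d+\frac1{r-d}\Big)\Big).$$

This expression is smallest at $d=r/2$. The same value of $d$ is recommended in [2] for classification accuracy.

Poorly conditioned matrices can behave equally well. Let $\lambda_j=j^{-\alpha}$ with $\alpha>0$. Either $\lambda_{2d}\ge2^{-\alpha}\kappa$ or $\lambda_{\lceil d/2\rceil}\le2^\alpha\kappa$, and in both cases (4) gives $\nu\ge d/(4+2^{\alpha+2})$. For fixed $\alpha$, the size in Corollary 1 is thus $\Theta(p/(d\epsilon^2))$.

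### B. Approximating a Prescribed Ridge Inverse

Now let $Q=(\Sigma+\kappa I)^{-1}$ be given, with $\operatorname{tr}(\Sigma Q)\le d/2$. Call a joint distribution of $M$ projections *sufficient* if, for every such pair $(\Sigma,\kappa)$, with probability at least $1/2$ there exist symmetric $W_m$ with

$$(1-\epsilon)Q\preceq\sum_mR_m^TW_mR_m\preceq(1+\epsilon)Q .$$

**Corollary 2** *For $d\le p/3$ and $C/d\le\epsilon\le1/8$, the least $M$ that admits a sufficient distribution is*

$$\Theta\Big(\min\Big\{\frac p{d\epsilon^2},\ \frac{p^2}{d^2}\Big\}\Big).$$

**Proof:** Choose $\gamma=\kappa(d-\operatorname{tr}(\Sigma Q))$. Then (1) holds, $\gamma\ge\kappa d/2$ and $\nu\ge d/2$. Lemma 1, Corollary 1 and Markov's inequality give the first upper bound.

For the second, divide the coordinates into $O(p/d)$ groups of size at most $d/2$, and use one coordinate projection for each pair of groups. Every symmetric matrix is then represented exactly.

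The lower bound is Theorem 4 with $\Sigma=\Pi$, $k=d$, $\kappa=1$ and $\beta=1/2$. ∎

In particular, for $d\ge C$ and this choice of $\gamma$, $O(p/d)$ Gaussian members give $\frac12Q\preceq\hat A_M\preceq\frac32Q$ with probability $0.9$. On this event, the iteration $w\leftarrow w+\hat A_M(y-Q^{-1}w)$ at least halves the error in the $Q^{-1}$-norm at each step, for every right-hand side $y$. Parallel ridge regression can therefore reuse one set of projections, whose number is within a constant factor of that needed for invertibility.

## V. Conclusion

An ensemble of randomly projected precision matrices reaches relative accuracy $\epsilon$ after $\Theta(p/(\nu\epsilon^2))$ members, under a logarithmic tail condition that cannot be removed. The asymptotic constant is $4$ for matrices of low rank. For $\epsilon^2\ge d/p$, other data-independent projections and other weights cannot improve on the worst-case order $p/(d\epsilon^2)$.

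Our upper bounds require $\nu$ to exceed an absolute constant, and the constants in Theorem 1 have not been optimized. When $\omega\ll\ln p$, formula (2) remains valid, but we have only bounds on $L_M$. Theorem 4 does not cover projections adapted to $\Sigma$.

## Appendix A: Estimates for a Single Member

### A. Preliminaries

By rotation invariance and rescaling of $(\Sigma,\gamma)$, we assume in Appendices A–C that $\Sigma$ is diagonal and $\kappa=1$. Let $r_j$ be the columns of $R$, and put

$$B=(I+\Sigma)^{1/2}A(I+\Sigma)^{1/2},\quad\theta=\|K^{-1}\|,\quad T_s=\operatorname{tr}K^{-s},\quad T=T_1,\quad n=\lfloor\nu/16\rfloor .$$

Define $\hat B_M$ and $\bar B$ correspondingly. For integers $s\ge0$, let

$$X_s=\sum_ja_j\lambda_j\,r_j^TK^{-s-1}r_j,\qquad Y_s=T_s-X_s=\gamma T_{s+1}+\sum_ja_j\,r_j^TK^{-s-1}r_j.\tag{5}$$

The last equality uses $T_s=\operatorname{tr}(K^{-s-1}K)$ and $\lambda_j(1-a_j)=a_j$. In particular, $0\le X_s,Y_s\le T_s$.

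The matrix $P=\Sigma^{1/2}A\Sigma^{1/2}$ satisfies $0\preceq P\preceq I$ and has rank at most $d$. Hence $X_0=\sum_ja_jP_{jj}\le\sum_{j\le d}a_j$. By (4), we obtain the deterministic bound

$$Y_0\ge\nu'\ge\nu/2.\tag{6}$$

For a matrix-valued field $V(R)$ and a scalar function $\Phi(R)$, Gaussian integration by parts reads

$$\mathbb E\big[\Phi\,(\operatorname{div}V-\langle R,V\rangle)\big]=-\mathbb E[\partial_V\Phi],\tag{7}$$

where $\partial_V$ is the directional derivative. When the ridge term is positive, the functions used below are locally Lipschitz with polynomially bounded derivatives, so (7) applies.

We prove Lemmas 3–6 for $\gamma>0$. As $\gamma\downarrow0$ in the original scaling, $\kappa$ converges and $\nu$ decreases to its limit. The moment bounds extend to $\gamma=0$ by Fatou's lemma. The estimates of expectations then extend by uniform integrability.

**Lemma 2** *Let $\rho\ge0$ with $\gamma+\rho>0$. Form $T_s,X_s,Y_s=T_s-X_s$ from $K+\rho I$ in place of $K$, keeping the same $a_j$. For an integer $q\ge1$ and a function $\phi$ to which (7) applies,*

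$$\mathbb E\Big[\phi(T_q)\Big\{T_q(Y_0+\rho)-Y_{q-1}-\sum_{s=1}^{q-1}T_sX_{q-s}-qX_q\Big\}\Big]=2q\,\mathbb E[\phi'(T_q)X_{2q}].\tag{8}$$

**Proof:** Write $K$ for the shifted matrix, so that (5) holds with $\gamma+\rho$ in place of $\gamma$. Differentiation gives

$$\operatorname{div}_{r_j}(K^{-q}r_j)=T_q-\lambda_j\sum_{s=1}^qT_s\,r_j^TK^{-(q+1-s)}r_j-q\lambda_j\,r_j^TK^{-q-1}r_j.\tag{9}$$

Let $V$ have columns $a_jK^{-q}r_j$. Since $\sum a_j=d-\gamma$,

$$\operatorname{div}V=(d-\gamma)T_q-\sum_{s=1}^qT_sX_{q-s}-qX_q,\qquad\langle R,V\rangle=Y_{q-1}-(\gamma+\rho)T_q .$$

Also $\partial_VT_q=-2qX_{2q}$. Substitute into (7) and use $d-X_0=Y_0$. ∎

### B. Negative Moments

**Lemma 3** *For any $d$, if $\nu\ge32$, then*

$$|T|_n\le2,\qquad|\theta|_n\le\frac{64}\nu,\qquad|T_2|_{n/2}\le\frac{64}\nu,\qquad|T-1|_m\le\frac{C\sqrt m}\nu\quad(2\le m\le n).$$

**Proof:** Apply (8) with $\rho=0$, $q=1$ and $\phi(t)=|t-1|^{m-2}(t-1)$. The braces equal $(T-1)Y_0-X_1$. With $\zeta=|T-1|_m$, inequality (6) and Hölder's inequality give

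$$\frac\nu2\zeta^2\le\zeta|T|_m+2(m-1)|T_2|_{m/2}.\tag{10}$$

Take $m=n$ and use $T_2\le T^2$. Then $\frac\nu2\zeta^2\le2n(1+\zeta)^2$. It follows that $\zeta\le1$ and $|T|_n\le2$.

Next, put $t_q=|T_q|_{n/q}$. For $2\le q\le n$, apply (8) with $\rho=0$ and $\phi(t)=t^{n/q-1}$. Using $X_{2q}\le T_q^2$, (6) and Hölder's inequality, we find

$$\Big(\frac\nu2-2n\Big)t_q\le t_{q-1}+\sum_{s=1}^{q-1}t_st_{q-s}.$$

The coefficient on the left is at least $3\nu/8$. Define $\bar t_1=2$ and $\bar t_q=\frac4\nu\sum_{s=1}^{q-1}\bar t_s\bar t_{q-s}$. Since $\bar t_{q-1}=\frac12\bar t_1\bar t_{q-1}$, induction gives $t_q\le\bar t_q$. This is the Catalan recursion, so

$$t_q\le2^q(4/\nu)^{q-1}\,\mathrm{Cat}_{q-1}\le2(32/\nu)^{q-1}.$$

The case $q=2$ is the bound on $T_2$. The case $q=n$ gives

$$\mathbb E\theta^n\le\mathbb ET_n\le\frac\nu{16}\Big(\frac{32}\nu\Big)^n\le\Big(\frac{64}\nu\Big)^n,$$

because $\nu/16<n+1\le2^n$. Substituting the bounds on $T$ and $T_2$ into (10) proves the last claim. ∎

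From here through Appendix C, condition (a) is in force.

**Lemma 4** *We have $|\theta|_{c\omega}\le C/\nu$.*

**Proof:** Put $\ell=\lambda_{d+1}$. If $\ell\ge1/4$, then $\omega\le4\nu$ and Lemma 3 applies. If $\ell=0$, then $\gamma=\nu'$ and $\theta\le2/\nu$.

Otherwise, append $k=\lfloor\nu'/(4\ell)\rfloor$ Gaussian rows to $R$, and mark the enlarged problem by a superscript $+$. As $K$ is a principal submatrix of $K^+$, we have $\theta\le\theta^+$. The right side of (1), evaluated at $\ell$, is at least

$$\sum_{j\le d}a_j+\frac{\gamma+\sum_{j>d}\lambda_j}{2\ell}\ge d-\nu'+\frac{\nu'}{2\ell}\ge d+k.$$

Thus the enlarged problem is well defined and $\kappa^+\ge\ell$. Consequently $1-a_j^+\ge1/2$ for $j>d$, and (4) gives $\nu^+\ge k/4\ge\nu/(64\ell)$. Hence $\nu^+\ge\omega/64$ and $\kappa^+\nu^+\ge\nu/64$. Lemma 3, after rescaling, gives $|\theta^+|_{\lfloor\nu^+/16\rfloor}\le64/(\kappa^+\nu^+)$. ∎

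### C. Quadratic Forms and Proof of Lemma 1

Fix a unit vector $w$, and put

$$u=(I+\Sigma)^{1/2}w,\qquad b=(I+\Sigma)^{-1/2}w,\qquad f=w^TBw=u^TAu.$$

Then $u=b+\Sigma b$ and $u^Tb=1$. Each of $\|b\|$, $\|\Sigma^{1/2}b\|$ and $\|K^{-1/2}R\Sigma^{1/2}\|$ is at most one.

**Lemma 5** *For $2\le q\le n/2$, we have $|f-1|_q\le C\sqrt{q/\nu}$. Moreover, $|\mathbb Ef-1|\le C/\nu$.*

**Proof:** Put $y=K^{-1}Ru$, $g=1-b^T\Sigma Au$ and $h=y^TK^{-1}R\Sigma b$. The preceding norm bounds give

$$|g|\le1+\sqrt f,\qquad|h|\le\theta\sqrt f,\qquad\|y\|^2\le\theta f.$$

For the field $V=yb^T$, differentiation yields

$$\operatorname{div}V=Tg-h,\qquad\langle R,V\rangle=b^TAu=f-1+g,\qquad\partial_Vf=2\|y\|^2g.$$

Therefore (7) becomes

$$\mathbb E[\phi(f)(f-1)]=\mathbb E\big[\phi(f)\{(T-1)g-h\}\big]+2\,\mathbb E\big[\phi'(f)\|y\|^2g\big].\tag{11}$$

Take $\phi(t)=|t-1|^{q-2}(t-1)$ and put $\zeta=|f-1|_q$. By Hölder's inequality and Lemma 3,

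$$\zeta^2\le\Big(\zeta\big(|T-1|_{2q}+|\theta|_{2q}\big)+2q\,|\theta|_{2q}|f|_q\Big)\,|1+\sqrt f|_{2q}\le\frac{Cq}\nu(1+\zeta)^{3/2}.$$

Since $q\le\nu$, this first gives $\zeta\le C$ and then $\zeta\le C\sqrt{q/\nu}$. Taking $\phi=1$ in (11) and applying Cauchy–Schwarz proves the second claim. ∎

The second claim holds for every unit $w$, so $\|\bar B-I\|\le C/\nu$. This proves Lemma 1. It also shows that

$$\varepsilon_M=(1+O(1/\nu))\,\|\hat B_M-\bar B\|.\tag{12}$$

**Lemma 6** *Let $B^{(2)}=(I+\Sigma)^{1/2}R^TK^{-2}R(I+\Sigma)^{1/2}$. Then*

$$\nu\,\mathbb ET_2=1+O(\nu^{-1/2}),\qquad\mathbb E\theta\ge\frac1{2\nu},\qquad\nu\,\mathbb EB^{(2)}\preceq(1+C\nu^{-1/2})I.$$

**Proof:** Identity (8) with $\rho=0$, $q=2$ and $\phi=1$ gives

$$\mathbb E[T_2Y_0]=\mathbb E[T+(T-1)X_1+2X_2]=1+O(1/\nu).$$

By (5), $Y_0=\gamma T+\sum_ja_j(1-a_j)B_{jj}$. Lemmas 3 and 5 then give $|Y_0-\nu|_2\le C\sqrt\nu$. Together with $|T_2|_2\le64/\nu$, this proves the first claim. The second follows from $T_2\le\theta+\theta|T-1|$ and $\mathbb E[\theta|T-1|]\le C/\nu^2$.

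The matrix $\mathbb EB^{(2)}$ is diagonal, because changing the sign of a column preserves $K$ and the law of $R$. Integration by parts in $r_j$, using (9) with $q=2$, gives

$$\mathbb E[(1+\lambda_jT)\,r_j^TK^{-2}r_j]\le\mathbb ET_2 .$$

Since $\lambda_jr_j^TK^{-2}r_j\le\theta$, we conclude that $\mathbb EB^{(2)}_{jj}\le\mathbb ET_2+\mathbb E[\theta|T-1|]$. ∎

### D. Exponential Moments After Truncation

**Lemma 7** *Let $\tau\ge1$, let $\mathcal G$ be any event on which $\theta\le\tau/\nu$, and put $\xi=(f-1)\mathbf 1_{\mathcal G}$. Then*

$$\mathbb Ee^{s(\xi-\mathbb E\xi)}\le e^{Cs^2/\nu}\qquad\text{for }|s|\le\frac\nu{64\tau}.$$

**Proof:** *Step 1: the shifted trace.* Let $\tilde T=\operatorname{tr}(K+\nu I)^{-1}$. Apply (8) with $\rho=\nu$, $q=1$ and $\phi(t)=(e^{\nu t/2}-e^{\nu/2})_+$. For the shifted quantities,

$$\phi(\tilde T)(\tilde T-1)Y_0\ge0,\qquad X_1\le\tilde T,\qquad X_2\le\tilde T/\nu.$$

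Also $2\phi'\le\nu(\phi+e^{\nu/2})$. Therefore

$$(\nu-2)\,\mathbb E[\phi(\tilde T)\tilde T]\le e^{\nu/2}\,\mathbb E\tilde T\le2e^{\nu/2}.$$

As $\phi$ vanishes on $[0,1]$, it follows that $\mathbb Ee^{\nu\tilde T/2}\le2e^{\nu/2}$.

*Step 2: comparison with a Gaussian quadratic form.* Put $v=b/\|b\|$ and $z=Rv$. Let

$$\Sigma_v=\Sigma-\frac{\Sigma vv^T\Sigma}{v^T\Sigma v},$$

with $\Sigma_v=\Sigma$ if $\Sigma v=0$. This matrix is PSD and annihilates $v$. Hence $K_v=R\Sigma_vR^T+\gamma I$ is independent of $z$. Moreover, $K-K_v$ is PSD of rank at most one.

Set $J=(K_v+\frac\nu\tau I)^{-1}$. On $\mathcal G$, we have $2K\succeq J^{-1}$. Since $\sqrt f\le1+\|K^{-1/2}z\|$, it follows that $f\le2+4z^TJz$ on $\mathcal G$. By interlacing,

$$\frac\nu\tau\operatorname{tr}J\le1+\frac\nu\tau\operatorname{tr}\Big(K+\frac\nu\tau I\Big)^{-1}\le1+\nu\tilde T.$$

For $0\le t\le1/(4\|J\|)$, the Gaussian moment generating function satisfies $\mathbb E_ze^{tz^TJz}\le e^{2t\operatorname{tr}J}$. With $s_0=\nu/(16\tau)$ and $t=4s_0$, Step 1 gives

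$$\mathbb E[e^{s_0f}\mathbf 1_{\mathcal G}]\le e^{\nu/8+1/2}\,\mathbb Ee^{\nu\tilde T/2}\le e^\nu.\tag{13}$$

*Step 3: bulk and tail.* Lemma 5 gives $|f|_{n/2}\le C$, and $n/2\ge\nu/64$. Thus there is an absolute constant $t_0\ge2$ with $\mathbb E[f^4\mathbf 1_{f>t_0}]\le t_0^4e^{-3\nu}$. Write $\xi=\xi'+\xi''$, where $\xi'=\xi\mathbf 1_{f\le t_0}$.

We have $|\xi'|_q\le C\sqrt{q/\nu}$ for all $q\ge2$. This follows from Lemma 5 for $q\le n/2$, and from $|\xi'|\le t_0$ for larger $q$. Hence $\mathbb Ee^{s(\xi'-\mathbb E\xi')}\le e^{Cs^2/\nu}$ for all $s$ [18, Sec. 2.5].

For $|s|\le s_0/2$, Cauchy–Schwarz and (13) give

$$\mathbb E[\xi''^2e^{|s|\xi''}]\le t_0^2e^{-\nu}\le C/\nu.$$

The inequality $e^y\le1+y+y^2e^{|y|}/2$ then gives $\mathbb Ee^{s(\xi''-\mathbb E\xi'')}\le e^{Cs^2/\nu}$ in this range. A further application of Cauchy–Schwarz combines the two parts for $|s|\le s_0/4$. ∎

## Appendix B: Proof of Theorem 1

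### A. The Largest Member

Let $\sigma$ be the smallest singular value of $R$. For $t\ge0$, each of the events $\|R\|>\sqrt p+\sqrt d+t$ and $\sigma<\sqrt p-\sqrt d-t$ has probability at most $e^{-t^2/2}$ [19]. Under (b), the event $\mathcal S=\{\sigma^2<p/25\}$ therefore has probability at most $e^{-cp}$. Also $\big|\|R\|^2\big|_q\le Cp$ for $q\le p$.

The nonzero eigenvalues of $A$ and $B$ are those of $K^{-1/2}RR^TK^{-1/2}$ and $K^{-1/2}R(I+\Sigma)R^TK^{-1/2}$, respectively. Hence

$$\sigma^2\theta\le\|A\|\le\theta\|R\|^2,\qquad\operatorname{tr}A^2\ge\sigma^4T_2,\qquad\|B\|\le1+\|A\|.$$

By Lemma 3 and Cauchy–Schwarz, the event $\mathcal S$ contributes at most $Ce^{-cp}/\nu$ to $\mathbb E\theta$ and to $\mathbb ET_2$. Lemmas 3, 5 and 6 now give

$$\mathbb E\|A\|\ge\frac{cp}\nu,\qquad\mathbb E\operatorname{tr}A^2\ge\frac{cp^2}\nu,\qquad|\operatorname{tr}B^2|_2\le\big|\|B\|\big|_4\,|\operatorname{tr}B|_4\le\frac{Cp^2}\nu.\tag{14}$$

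The first inequality proves the lower bound in (3). For the upper bound, use

$$L_M\le M^{1/q}\,|\theta|_{2q}\,\big|\|R\|^2\big|_{2q}$$

with $2q=c\omega$, and apply Lemma 4. If $\gamma\ge d/2$, then $\theta\le2/\nu$ always, and we may take $2q=p$.

By Lemma 1 and (b), $\|\bar A\|\le1.1$ and $\operatorname{tr}\bar A\ge0.95(p-d)\ge1.9d$. Since $A$ has rank $d$, it follows that $L_M\ge1.9$.

### B. The Upper Bound

By (12), it suffices to bound $\mathbb E\|\hat B_M-\bar B\|$. Split each $B_m-I$ according to the three events

$$\mathcal H=\{\|A\|>2L_M\},\qquad\mathcal S\setminus\mathcal H,\qquad\mathcal G=(\mathcal H\cup\mathcal S)^c,$$

and center each part separately.

*The part on $\mathcal H$.* Here $\|B-I\|\le\|A\|$. The events that exactly one specified member has norm above $2L_M$ are disjoint. By Markov's inequality, all the other members have norm at most $2L_M$ with probability at least $1/2$. Hence $L_M\ge\frac M2\mathbb E[\|A\|\mathbf 1_{\mathcal H}]$. By the triangle inequality, this part contributes at most $4L_M/M$.

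*The part on $\mathcal S\setminus\mathcal H$.* We have $\|B-I\|_F^2\le p+\operatorname{tr}B^2$. By independence and (14), the contribution is at most

$$\Big(\frac1M\mathbb E\big[\|B-I\|_F^2\mathbf 1_{\mathcal S}\big]\Big)^{1/2}\le\Big(\frac{Cp^2e^{-cp}}{\nu M}\Big)^{1/2}\le C\sqrt x.$$

*The part on $\mathcal G$.* Here $\theta\le50L_M/p$, so Lemma 7 applies with $\tau=\max\{1,50\nu L_M/p\}$. The unit sphere has a $1/4$-net of at most $9^p$ points. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on this net [18, Ch. 4]. Bounding the exponential of the maximum by a sum, the contribution is at most

$$2\Big(\frac{\ln(2\cdot9^p)}{sM}+\frac{Cs}\nu\Big)\qquad\text{for }0<s\le\frac\nu{64\tau}.$$

The choice $s=\min\{\nu\sqrt x,\nu/(64\tau)\}$ gives $C(\sqrt x+\tau x)$. By the lower bound in (3), $\tau x\le CL_M/M$. This proves the upper bound in (2).

### C. The Lower Bound

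Put $Z_m=A_m-\bar A$ and $S=\sum_mZ_m$. Symmetrization with independent random signs $\eta_m$ [20, Ch. 6] gives

$$\mathbb E\|S\|\ge\frac12\mathbb E\Big\|\sum_m\eta_mZ_m\Big\|\ge\frac12\mathbb E\max_m\|Z_m\|\ge\frac12\Big(\mathbb E\max_m\|A_m\|-\|\bar A\|\Big).\tag{15}$$

Since $L_M\ge1.9$ and $\|\bar A\|\le1.1$, we obtain $\mathbb Ee_M\ge cL_M/M$.

Next, because $A$ has rank $d$,

$$\mathbb E\operatorname{tr}A^2\ge\frac{(\operatorname{tr}\bar A)^2}d\ge1.9\operatorname{tr}\bar A\ge\frac{19}{11}\operatorname{tr}\bar A^2.$$

Together with (14), this gives $\mathbb E\|S\|_F^2\ge cMp^2/\nu$. Since $\|A\|_F\le\|B\|_F$, (14) also gives

$$\mathbb E\|S\|_F^4\le3M^2\,\mathbb E\|Z_1\|_F^4\le C(Mp^2/\nu)^2.$$

By Hölder's inequality,

$$\mathbb E\|S\|_F\ge\frac{(\mathbb E\|S\|_F^2)^{3/2}}{(\mathbb E\|S\|_F^4)^{1/2}}\ge cp\sqrt{M/\nu}.$$

Finally, $\|S\|\ge\|S\|_F/\sqrt p$, so $\mathbb Ee_M\ge c\sqrt x$. ∎

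## Appendix C: Proof of Theorem 2

### A. Conditioning on the Range

Put $p'=p-r$, and write $R_m=[R_m',G_m]$, where $R_m'$ has $r$ columns. Let $\Sigma'$ be the leading $r\times r$ block of $\Sigma$. Stack the matrices $R_m'(I+\Sigma')^{1/2}$ vertically into $U$, and the $G_m$ into $G$. Put $W=M^{-1}\operatorname{diag}(K_1^{-1},\dots,K_M^{-1})$. Then $G$ is standard Gaussian and independent of $(U,W)$, and

$$\hat B_M=[U,G]^TW[U,G],\qquad D:=\mathbb E_G\hat B_M=\operatorname{diag}\big(U^TWU,\ (\operatorname{tr}W)I_{p'}\big).$$

The hypotheses imply $M\to\infty$ and, for any fixed $C$, $M^{C/\nu}=O(x^{-1/4})$. We claim that

1. $\|D-\bar B\|=o_P(\sqrt x)$;
2. $p\operatorname{tr}W^2=(1+o_P(1))x$;
3. $p\|W\|=o_P(\sqrt x)$;
4. $p\|U^TW^2U\|\le(1+o_P(1))x$.

For the first claim, apply Theorem 1 and (12) to $\Sigma'$, which has the same $\kappa$ and $\nu$. The expected error in the first block is at most $C(\sqrt{xr/p}+x^{3/4}r/p)$. In the second block, $\operatorname{tr}W$ has standard deviation at most $C/(\nu\sqrt M)$ by Lemma 3.

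The second claim follows from Lemmas 3 and 6 and Chebyshev's inequality. The third follows from $\mathbb E\max_m\theta_m\le64M^{1/n}/\nu$.

For the fourth, write $U^TW^2U=M^{-2}\sum_mN_m$, where $N_m$ is the leading $r\times r$ block of $B_m^{(2)}$. We have $\|N_m\|\le\theta_m(1+\theta_m\|R_m'\|^2)$, so

$$\mathbb E\max_m\|N_m\|\le CM^{4/n}r/\nu^2.$$

With probability tending to one, all these norms are therefore at most $\Lambda=x^{-1/2}r/\nu^2$.

The matrix Chernoff bound [15] concerns independent $r\times r$ PSD matrices of norm at most $\Lambda$ whose expectations sum to at most $\mu I$. It states that their sum has norm above $(1+\delta)\mu$ with probability at most $re^{-\delta^2\mu/(3\Lambda)}$, for $0<\delta\le1$. Apply it to $N_m\mathbf 1_{\|N_m\|\le\Lambda}$, with $\mu=(1+C\nu^{-1/2})M/\nu$ from Lemma 6. As $\mu/\Lambda\ge p/r\gg\ln r$, the claim follows.

### B. The Upper Bound

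Condition on $(U,W)$. For a unit vector $(\alpha,\beta)\in\mathbb R^r\times\mathbb R^{p'}$, the quadratic form of $\hat B_M-D$ is

$$Z(\alpha,\beta)=\max_y\big\{2y^TW^{1/2}(U\alpha+G\beta)-\|y\|^2\big\}-\psi,$$

where $\psi=\|W^{1/2}U\alpha\|^2+\|\beta\|^2\operatorname{tr}W$.

Let $g,h$ be independent standard Gaussian vectors. Define $Z'$ by replacing $y^TW^{1/2}G\beta$ with

$$\|\beta\|\,y^TW^{1/2}h+\|W^{1/2}y\|\,g^T\beta.$$

The comparison inequalities of Slepian and Gordon [20, Sec. 3.3], [21], [22] give, for every $t$,

$$\mathbb P(\max Z>t)\le2\,\mathbb P(\max Z'\ge t),\qquad\mathbb P(\min Z<-t)\le2\,\mathbb P(\min Z'\le-t),$$

where the extrema are over $(\alpha,\beta)$. These inequalities require no convexity. They are applied with $y$ in a ball, whose radius then tends to infinity.

Put $v=W^{1/2}(U\alpha+\|\beta\|h)$. Taking $y=v$ bounds $Z'$ from below. Writing $y=v+y'$ and maximizing over $\|y'\|$ bounds it from above. Together these give

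$$|Z'|\le\big|\|v\|^2-\psi\big|+2\|g\|\|W^{1/2}v\|+\|g\|^2\|W\|.$$

The last term is $o_P(\sqrt x)$ by claim 3. The first is at most $2\|U^TWh\|+|h^TWh-\operatorname{tr}W|$. This is also $o_P(\sqrt x)$, since

$$\mathbb E_h\|U^TWh\|^2\le r\|U^TW^2U\|=o_P(x),\qquad\operatorname{Var}_h(h^TWh)=2\operatorname{tr}W^2=o_P(x).$$

For the middle term, expand

$$\|W^{1/2}v\|^2=\|WU\alpha\|^2+\|\beta\|^2\|Wh\|^2+2\|\beta\|\,\alpha^TU^TW^2h.$$

By claims 2–4, both $\mathbb E_h\|U^TW^2h\|^2\le r\|W\|^2\|U^TW^2U\|$ and $\operatorname{Var}_h\|Wh\|^2\le2\|W\|^2\operatorname{tr}W^2$ are $o_P(x^2/p^2)$. Hence $\|W^{1/2}v\|^2\le(1+o_P(1))x/p$, uniformly over $(\alpha,\beta)$.

Since $\|g\|^2/p\to1$ in probability, $\max|Z'|\le(2+o_P(1))\sqrt x$. The comparison inequalities, claim 1 and (12) give $\varepsilon_M\le(2+o_P(1))\sqrt x$.

### C. The Lower Bound

The last diagonal block of $\hat A_M$ is $G^TWG$, and $\|\bar A\|\le1+o(1)$. By claims 1 and 2, it suffices to show that

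$$H=\frac{G^TWG-(\operatorname{tr}W)I}{\sqrt{p'\operatorname{tr}W^2}}$$

has norm at least $2-o_P(1)$. We verify that its spectrum follows the semicircle law, a weighted form of the result of [23].

Conditionally on $W$, the matrix $H$ has the law of $\sum_kc_k(g_kg_k^T-I)$, where the $g_k$ are independent standard Gaussian vectors and $p'\sum c_k^2=1$. By claims 2 and 3, after passing to subsequences, we may treat the $c_k$ as deterministic with $p'\max c_k\to0$.

For $\operatorname{Im}z>0$, put $F=(H-zI)^{-1}$, $\mathfrak m=\operatorname{tr}F/p'$ and $V=\sum c_k^2g_kg_k^T$. Integration by parts in each $g_k$ gives

$$1+z\,\mathbb E\mathfrak m=-\mathbb E\big[\mathfrak m\operatorname{tr}(FV)+\operatorname{tr}(F^2V)/p'\big].$$

We have $\mathbb E\operatorname{tr}V=1$ and $p'\,\mathbb E\|V-I/p'\|_F^2\le2(p'\max c_k)^2\to0$. Thus $1+z\,\mathbb E\mathfrak m+\mathbb E\mathfrak m^2\to0$. The Gaussian Poincaré inequality gives $\operatorname{Var}\mathfrak m\le4/(p'^2(\operatorname{Im}z)^4)$.

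Hence $\mathfrak m$ converges in probability to the root of $1+z\mathfrak m+\mathfrak m^2=0$ in the upper half-plane. This is the Stieltjes transform of the semicircle law on $[-2,2]$, so $\|H\|\ge2-o_P(1)$. ∎

## Appendix D: Proofs of Theorems 3 and 4

### A. Proof of Theorem 3

Here $K$ is a $d\times d$ standard Wishart matrix with $r$ degrees of freedom. We use two classical facts [24]. First, $\mathbb E\operatorname{tr}K^{-1}=d/(r-d-1)$. Second, the eigenvalues have joint density proportional to

$$\prod_iy_i^{(j-1)/2}e^{-y_i/2}\prod_{i<k}|y_i-y_k|.$$

The first fact and rotation invariance give

$$\bar A=\frac dr\,\Sigma+\frac d{j-1}(I-\Sigma),\qquad\|\bar A\|=\frac d{j-1}.\tag{16}$$

Let $K'$ be the leading principal submatrix of $K$ of order $d-j$. Interlacing gives $j\theta\ge\operatorname{tr}K^{-1}-\operatorname{tr}K'^{-1}$. Therefore

$$\mathbb E\theta\ge\frac1j\Big(\frac d{j-1}-\frac{d-j}{2j-1}\Big)\ge\frac{\|\bar A\|}{2j}.$$

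By the second fact, the smallest eigenvalue has density $y^{(j-1)/2}\psi(y)$ with $\psi$ nonincreasing. A change of variables shows that, for $t\ge1$,

$$\mathbb P(\theta\ge ty)\ge t^{-(j+1)/2}\,\mathbb P(\theta\ge y).$$

Take $t=M^{2/(j+1)}$. Then

$$\mathbb P\big(\max_m\theta_m\ge ty\big)\ge1-e^{-\mathbb P(\theta\ge y)}\ge\tfrac12\mathbb P(\theta\ge y).$$

Integrating in $y$ gives $\mathbb E\max_m\theta_m\ge\frac t2\,\mathbb E\theta$.

Let $v_m$ be a top unit eigenvector of $K_m^{-1}$, and let $G_m$ be the restriction of $R_m$ to the null space of $\Sigma$. Then $\|A_m\|\ge\theta_m\|G_m^Tv_m\|^2$, and the $G_m$ are independent of the $K_m$. Hence

$$\mathbb E\max_m\|A_m\|\ge(p-r)\,\mathbb E\max_m\theta_m\ge\frac{pt}{8j}\|\bar A\|.$$

Inequality (15) requires only integrability, and $pt/(8j)\ge2$. It therefore gives $\mathbb Ee_M\ge pt/(32jM)$. Rearranging proves the theorem. ∎

### B. Proof of Theorem 4

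Condition on the projections. Let $\mathcal V$ be the linear space of traceless parts of the matrices $\sum_mR_m^TW_mR_m$. Its dimension is at most $Md^2$. Let $\mathcal P$ be the Frobenius-orthogonal projection onto $\mathcal V$.

Put $\Pi_0=\Pi-\frac kpI$ and $h=\|\Pi_0\|_F^2=k(1-k/p)\ge k/3$. The nuclear norm of $\Pi_0$ is $2h$.

The orthogonal group acts irreducibly by conjugation on the traceless symmetric matrices, a space of dimension at least $p^2/2$. The second-moment operator of $\Pi_0$ is self-adjoint and commutes with this action, so it is a multiple of the identity. Consequently,

$$\mathbb E\|\mathcal P\Pi_0\|_F^2\le\frac{2hMd^2}{p^2}.\tag{17}$$

This also holds after averaging over the projections.

Suppose that $\tilde A=w_0I+\sum_mR_m^TW_mR_m$ is within $\epsilon$ of $I-\beta\Pi$. Then $(I-\tilde A)/\beta=\Pi+E$ with $\|E\|\le2\epsilon$. The traceless part $Z_0$ of this matrix lies in $\mathcal V$ and satisfies

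$$\langle Z_0,\Pi_0\rangle=h+\langle E,\Pi_0\rangle\ge h-4\epsilon h\ge\frac h2,\qquad\|Z_0\|_F^2\le2h+8\epsilon^2p.$$

Thus, with probability at least $1/2$,

$$\|\mathcal P\Pi_0\|_F^2\ge\frac{\langle Z_0,\Pi_0\rangle^2}{\|Z_0\|_F^2}\ge\frac{h^2}{8(h+4\epsilon^2p)}.$$

Comparing with (17) and using $h\ge k/3$ gives

$$M\ge\frac{p^2}{32d^2}\cdot\frac h{h+4\epsilon^2p}\ge\frac{p^2}{32d^2}\cdot\frac k{k+12\epsilon^2p}.\qquad∎$$
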